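# UNIFORM RATES FOR MAXIMUM LIKELIHOOD ESTIMATION OF CONCAVE PRODUCTION TECHNOLOGIES WITH CLUSTERED INPUTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The maximum likelihood estimator of a concave production function is known to be uniformly consistent. We determine its worst-case uniform rate, up to a logarithmic factor, for $n\ge2$ inputs whose density is bounded below and bounded in $L^q$, $1\le q<\infty$. The inputs lie in a convex body in the open positive orthant, and the noise satisfies moment and smoothness conditions. No bound on marginal products has to be imposed. With two inputs and $q=1$ the rate is $N^{-2/9}$, although local averaging attains $(\ln N/N)^{1/4}$ under normal errors. When $n$ varies with $N$ and the inputs lie in $[1,2]^n$, the worst-case error vanishes if and only if $n^2/\ln N\to0$.

## 1. INTRODUCTION

The estimation of production functions under concavity alone goes back to Hildreth (1954), and Hanson and Pledger (1976) proved consistency for a single input. Allon *et al.* (2007) treated several inputs and multiplicative noise by maximum likelihood (ML). Their Theorem A.2 states that the estimator, restricted to functions with supergradients bounded by a given constant, converges uniformly with probability one. The theorem gives no rate, and it holds the number of inputs fixed.

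In this paper we take up both questions. Like Allon *et al.*, we do not require the input density to be bounded above, so firms may cluster. Suppose that the density of the $n$ inputs is bounded below and bounded in $L^q$. We show that, with $N$ observations, the uniform relative error is at most of order $N^{-\alpha}(\ln N)^5$, where

$$
\frac1\alpha=
\begin{cases}
n+2+\dfrac{n(n-1)}{6q-2}, & n\le4,\\[2ex]
\dfrac{3n}{2}+\dfrac{n(2n-5)}{6q-2}, & n\ge4.
\end{cases}
\tag{1}
$$

For $n\ge2$ and $q<\infty$ this exponent cannot be improved. The reason is that a thin, curved cluster of firms rewards a steep estimate, since steepness leaves room to fit the noise in the cluster. Concavity then carries the excess slope into a region with fewer firms.

Most earlier work concerns least squares with additive noise. Seijo and Sen (2011) and Lim and Glynn (2012) prove consistency without a slope bound. Balázs *et al.* (2015), Han and Wellner (2016) and Kur *et al.* (2024) study mean squared error. For bounded slopes and densities bounded above and below, Wang (2026) finds its exact worst-case order: $N^{-4/(n+4)}$ for $n\le3$, $(\ln N/N)^{1/2}$ for $n=4$, and $N^{-2/n}$ for $n\ge5$. Raising these rates to the power $1/(n+2)$ gives uniform bounds, but their exponents are smaller than (1) even for $q=1$.

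Direct uniform bounds were obtained by Dümbgen *et al.* (2004) for concave regression with one input. For Lipschitz regression they were obtained by Schmidt-Hieber and Zamolodtchikov (2024) in one dimension, and by Peng (2026) in all dimensions with a density bounded above and below. We borrow their strategy of refuting a large error by perturbing the estimate. In particular, the use of a perturbation lying between the estimate and the truth comes from Schmidt-Hieber and Zamolodtchikov. Our lower bounds use an observation of Kur *et al.* (2024), developed by Wang (2026), that least squares adds curvature to a flat truth in order to fit noise.

Our analysis differs from these in three respects. First, we construct a concave perturbation with several inputs that is a cone wherever it differs from the estimate. Second, we show that differences between concave functions and cones form a small class. Third, we show that a sequence of such perturbations grows quickly except on a thin set, whose probability is controlled by the $L^q$ norm.

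Some restrictions should be noted. We assume a lower bound on the input density and an exponential moment for the score, which Allon *et al.* do not need for consistency. Our lower bounds are worst-case statements in which the technology and the density may change with $N$. For $q=\infty$ we prove only the upper bound, and we do not determine the logarithmic factor.

Section 2 sets out the model. Section 3 contains the geometric arguments, and Section 4 states the results. Section 5 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2. MAXIMUM LIKELIHOOD ESTIMATION

Let $\Xi\subset\mathbb R^n_{++}$ be convex and compact with nonempty interior. Write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $x^{(k)}$ for the coordinates of $x$. Let $\mathcal F$ consist of the concave nondecreasing functions $\phi:\mathbb R_+^n\to\mathbb R_+$ with $\phi(0)=0$ and $\phi>0$ on $\Xi$. For $0<c\le\infty$, let $\mathcal F_c$ consist of those whose supergradients on $\Xi$ have norm at most $c$. Thus $\mathcal F_\infty=\mathcal F$.

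We observe $y_i=e^{\varepsilon_i}f(x_i)$, $i=1,\dots,N$, where $f\in\mathcal F_c$. An *ML estimate* $\hat f$ is any minimizer over $\mathcal F_c$ of

$$
\mathcal L(\phi):=\sum_{i=1}^N h(\ln y_i-\ln\phi(x_i)).
\tag{2}
$$

This is problem (4) of Allon *et al.* when $c=\infty$, and their problem (19) otherwise. The errors need not have density proportional to $e^{-h}$. We measure accuracy by

$$\operatorname{err}(\phi):=\sup_{x\in\Xi}|\ln\phi(x)-\ln f(x)|.$$

Fix $\Lambda>1$ and $1\le q\le\infty$. Our assumptions are as follows.

- **(A.1)** The errors are iid and independent of the inputs. The function $h$ is convex, and for some $\kappa>0$ we have $\mathbb E[h(\varepsilon-d)-h(\varepsilon)]\ge\kappa d^2$ for $|d|\le1$.
- **(A.2)** For each $B$, the variable $\sup_{|s|\le B}|h'(\varepsilon+s)|$ has a finite exponential moment of some positive order. Here $h'$ is the right derivative.
- **(A.3)** The inputs are iid. Their density $p$ with respect to the uniform law on $\Xi$ belongs to $\mathcal P_q:=\{p:p\ge1/\Lambda,\ \|p\|_q\le\Lambda\}$.

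For $q=1$, (A.3) requires only the lower bound. One more assumption is used for the lower bounds alone.

- **(A.4)** The function $h$ is twice continuously differentiable, $\sup_{|s|\le1}h''(\varepsilon+s)$ is square integrable, and $h'(\varepsilon)$ is not almost surely zero.

Both likelihoods in Section 2 of Allon *et al.* satisfy (A.1), (A.2) and (A.4). These are $h(t)=t^2$ with normal errors, and $h(t)=e^t+e^{-t}$ with error density proportional to $e^{-h}$.

Let $\mathcal A_c$ be the convex set of affine functions $a_0+a^Tx$ with $a_0\ge0$, $a\ge0$ and $|a|\le c$.

**Lemma 2.1** *A supporting plane of $\phi\in\mathcal F_c$ at $x\in\Xi$ belongs to $\mathcal A_c$ and satisfies $a^{(k)}\le\phi(x)/x^{(k)}$. Conversely, an infimum of members of $\mathcal A_c$ that is positive on $\Xi$ agrees there with a member of $\mathcal F_c$. Moreover,*

$$|\ln\phi(x)-\ln\phi(y)|\le\max_k|\ln x^{(k)}-\ln y^{(k)}|,\qquad x,y\in\Xi.\tag{3}$$

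*Proof* A supporting plane is nonnegative on the orthant, so its coefficients are nonnegative. This gives the slope bound, and also $\phi(y)\le\max\{1,\max_k y^{(k)}/x^{(k)}\}\phi(x)$, which implies (3). For the converse, reset the value at the origin to zero. □

Only values on $\Xi$ matter, so we identify $\mathcal F_c$ with these infima. Minimizers of (2) exist, because (A.1) makes $h$ coercive and Lemma 2.1 bounds the supporting planes along a minimizing sequence.

Throughout, $K$ is a positive constant that may change from line to line. We put

$$\ell:=\ln N,\qquad \nu:=\max\{2,n/2\},\qquad \mu:=\frac{n-1}2+\nu-2,$$

so that $1/\alpha=n+\nu+n\mu/(3q-1)$. For each $r>0$ we fix a grid partitioning $\mathbb R^n$ into cubes of diameter $r$, called *$r$-cubes*.

## 3. TECHNOLOGIES BETWEEN THE ESTIMATE AND THE TRUTH

The arguments in this section are deterministic, and $K$ depends only on $n$.

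**Definition 3.1** A concave function on $\mathbb R^n$ is a *cone with apex $z$* if it is affine on every ray from $z$.

### 3.1. Construction

Let $f,\hat f\in\mathcal F_c$. For each $x\in\Xi$ fix supporting planes $A_x$ of $f$ and $\hat A_x$ of $\hat f$, and suppose that all their slopes have norm at most $L$. Extend $f$ and $\hat f$ from $\Xi$ to $\mathbb R^n$ as the infima of these planes. Let $T:=\max_\Xi|\hat f-f|$ be attained at $z$.

**Lemma 3.1** *Let $r>0$ and let $J$ be a positive integer with $16LrJ\le T$. There are concave $L$-Lipschitz functions $g_1,\dots,g_J\in\mathcal F_c$ with the following properties. Here $v_j:=\hat f-g_j$, and $\Omega_j$ is the union of the segments joining $z$ to the points of $\Xi$ where $v_j\ne0$.*

*(a) On $\Xi$, $g_j$ lies between $f$ and $\hat f$. Also $|v_j(z)|=8Lrj$.*

*(b) On $\Xi$,*
$$\ln(\hat f/g_j)=(\ln\hat f-\ln C_j)_+-(\ln C_j-\ln\phi_j)_+,$$
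*where $\phi_j$ is concave and $C_j$ is a cone with apex $z$. Both are $L$-Lipschitz, at least $\min(f,\hat f)$ on $\Xi$, and at most $\max(f,\hat f)$ at $z$.*

*(c) If $j<J$, then $|v_{j+1}|\ge4Lr$ on $z+(\Omega_j-z)/6$.*

*(d) Let $j<J$ and $x,y\in\Xi$ with $v_j(x)v_j(y)>0$. If $y=(1-\lambda)x+\lambda z'$ with $0\le\lambda<1$ and $|z'-z|\le r$, then*
$$\max\{|v_{j+1}(x)|,|v_{j+1}(y)|\}\ge4\lambda Lr.$$

*Proof* Suppose first that $\hat f(z)=f(z)+T$. Take $C_j=\phi_j=A_z+T-8Lrj$ and $g_j=\min(\hat f,C_j)$. Then $v_j\ge0$, and $\{v_j>0\}$ is a convex set containing $z$ on which $v_{j+1}\ge8Lr$. All four claims follow.

Now suppose that $\hat f(z)=f(z)-T$. Put $H:=\min(f,\hat f)$ and $b_j:=\hat f(z)+8Lrj\le f(z)-T/2$. Let $\mathcal B$ be the convex set of members of $\mathcal A_c$ that have slope at most $L$ and majorize $H$ on $\Xi$. It contains every $A_x$ and $\hat A_x$. Define

$$C_j:=\inf\{A\in\mathcal B:A(z)=b_j\},\qquad S_j:=\{x\in\Xi:\hat A_x(z)<b_j\},$$

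$$g_j:=\min\Big\{C_j,\ \inf_{y\in\Xi\setminus S_j}\hat A_y\Big\},\qquad \phi_j:=\inf_{y\in S_j}\hat A_y.$$

The family defining $C_j$ contains $\hat A_z+8Lrj$, and $z\in S_j$. If $A,A'\in\mathcal B$ and $A(z)<b_j\le A'(z)$, some convex combination of them equals $b_j$ at $z$. Hence

$$C_j\le\max(A,A').\tag{4}$$

For $x\in S_j$ and $y\in\Xi\setminus S_j$, apply (4) to $\hat A_x$ and $\hat A_y$. This gives $C_j(x)\le\hat A_y(x)$ and $C_j(y)\le\hat A_x(y)$. Therefore

$$g_j=C_j,\ \ \phi_j=\hat f\ \text{ on }S_j;\qquad g_j=\min(C_j,\hat f),\ \ \phi_j\ge C_j\ \text{ on }\Xi\setminus S_j.$$

Applying (4) to $\hat A_x$ and $A_x$ gives $C_j\le\max(f,\hat f)$ on $S_j$. Since $C_j\ge H$ on $\Xi$, claims (a) and (b) follow.

Next let $x\in S_j$ satisfy $\hat f(x)\le f(x)$, and let $y=(1-\lambda)x+\lambda z'$ with $0\le\lambda\le1$. Then

$$\hat f(y)\le\hat A_x(y)\le(1-\lambda)\hat f(x)+\lambda(b_j+L|z'-z|).$$

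By concavity, $g_{j+1}(y)\ge(1-\lambda)\hat f(x)+\lambda(b_{j+1}-L|z'-z|)$. Thus

$$-v_{j+1}(y)\ge\lambda(8Lr-2L|z'-z|).\tag{5}$$

If $v_j(x)<0$, then $x\in S_j$ and $\hat f(x)<f(x)$. So (5) proves (d) when the common sign is negative.

When it is positive, choose $A\in\mathcal B$ with $A(z)=b_j$ and $A(x)<\hat f(x)$, and put $m:=A_y-A$. Since $H(y)=f(y)$, we have $m(y)\le0$. Also $m(z)\ge T/2\ge8Lr$, so $m(z')\ge m(z)/2$. It follows that $m(x)\le-\lambda m(z)/2$. The plane $A+8Lr\,m/m(z)$ is a convex combination of $A$ and $A_y$, and equals $b_{j+1}$ at $z$. Hence $g_{j+1}(x)\le\hat f(x)-4\lambda Lr$, which completes (d).

For (c), let $v_j(x)\ne0$ and $y:=z+(x-z)/3$. By (5), applied from $y$ with $z'=z$ and $\lambda\ge1/2$, it suffices to show that $y\in S_j$ and $\hat f(y)\le f(y)$. Note that

$$\tfrac23b_j+\tfrac13\hat f(x)\le\tfrac23\big(f(z)-T/2\big)+\tfrac13\big(f(x)+T\big)\le f(y).\tag{6}$$

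If $x\in S_j$, then (6) gives $\hat f(y)\le\hat A_x(y)<f(y)$. The affine function $\hat A_y-\hat A_x$ is nonnegative at $x$ and nonpositive at $y$, hence nonpositive at $z$. So $y\in S_j$.

If $x\notin S_j$, then $C_j(x)<\hat f(x)$, and (6) gives $C_j(y)<f(y)$. As $C_j\ge H$, we get $\hat f(y)\le C_j(y)<f(y)$. On $[z,x]$ the function $\hat A_y-C_j$ is affine, positive at $x$ and nonpositive at $y$. It is therefore negative at $z$, and again $y\in S_j$. □

### 3.2. Where the Perturbations Grow Slowly

**Lemma 3.2** *Let $j<J$ and $0<w\le1$, and let $n_j$ be the number of $r$-cubes meeting $\Omega_j$. The set*
$$Z_j:=\{x\in\Xi:v_j(x)\ne0,\ |v_{j+1}(x)|<4Lrw\}$$
*meets at most $Kn_jw^{1-n}$ of the $rw$-cubes.*

*Proof* Split $Z_j$ according to the sign of $v_j$, and let $Z^*$ be the closed $rw$-neighborhood of one part. It suffices to show that $\operatorname{vol}Z^*\le Kn_jr^nw$. The $r$-neighborhood of $\Omega_j$ has volume at most $Kn_jr^n$, so we may assume $w\le1/4$.

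If $2w\le\lambda<1$, then $Z^*$ and $(1-\lambda)Z^*+\lambda z$ are disjoint. Otherwise two points of the chosen part would satisfy $y=(1-\lambda)x+\lambda z'$ with $|z'-z|\le2rw/\lambda\le r$, contrary to Lemma 3.1(d). Hence the sets

$$z+(1-2w)^k(Z^*-z),\qquad 0\le k\le1/(4w),$$

are pairwise disjoint. Each has volume at least $2^{-n}\operatorname{vol}Z^*$ and lies in the $r$-neighborhood of $\Omega_j$. □

### 3.3. Approximation Near a Cone

A general Lipschitz concave function needs of order $\eta^{-n/2}$ planes for accuracy $\eta$. Fewer suffice where it is close to a cone. Counting planes by the integral of the square root of the Hessian determinant is classical (Gruber, 1993), and balancing primal against dual volume is in the spirit of Arya *et al.* (2012).

We use two known facts.

- A centered real log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015).
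- Let $F$ be smooth and convex on $\mathbb R^n$, and put $\|y\|_x^2:=y^TD^2F(x)y$. If $|D^3F(x)[y,y,y]|\le2\|y\|_x^3$ for all $x,y$, then $\frac12D^2F(x)\preceq D^2F(x+y)\preceq2D^2F(x)$ whenever $\|y\|_x\le1/4$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1).

**Lemma 3.3** *Let $\phi$ and $C$ be concave and $1$-Lipschitz on $\mathbb R^n$, with $C$ a cone with apex $z$. Let $R\ge3$, $|z|\le R$ and $1/R\le\eta\le s\le R$, and put*
$$E:=\{x\in B(0,1):|\phi(x)-C(x)|\le s\}.$$
*There is a set $Y\subset B(0,1)$ of at most $1+K\sqrt s\,\eta^{-n/2}(\ln R)^{n/2+1}$ points with the following property. For each $x\in E$ there is a point of $Y$ at which the supporting planes of $\phi$ and $C$ exceed $\phi(x)$ and $C(x)$, respectively, by at most $\eta$ at $x$.*

*Proof* If $\eta\ge2$, take $Y=\{0\}$. Otherwise change signs, so that $\phi$ and $C$ are convex. Put $\Delta:=\phi-C$, $\Psi:=\phi+C+\max(\phi,C)$ and $\mathbb B:=B(0,2)$.

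*Smoothing.* Let $\Psi^\circ(a):=\max_{x\in\mathbb B}\{a^Tx-\Psi(x)\}$ and $\tau:=\eta/(K_1\ln R)$, with $K_1$ large. Define

$$F(x):=|x|^2+\ln\int_{|a|\le4}\exp\{(a^Tx-\Psi^\circ(a))/\tau\}\,da,\qquad\Theta:=\tau F.$$

For $x\in\mathbb B$, the function $a^Tx-\Psi^\circ(a)$ is $4$-Lipschitz in $a$ and attains its maximum $\Psi(x)$ at some $|a|\le3$. Integrating over a ball of radius $\tau$ about the maximizer for the lower bound, we obtain

$$|\Theta-\Psi|\le K\tau\{1+\ln(1/\tau)\}\le\eta/8\quad\text{on }\mathbb B.$$

The second and third directional derivatives of the logarithm in $F$ are the variance and third central moment of a log-concave variable. So the second fact above applies to $F$. Also $D^2F\succeq2I$.

Let $x\in E$ and $\|y\|_x\le1/4$. Then $x\pm y\in\mathbb B$ and $F(x+y)+F(x-y)-2F(x)\le1$. Consequently

$$\Psi(x+y)+\Psi(x-y)-2\Psi(x)\le\eta.\tag{7}$$

The same inequality holds for each of the three convex summands of $\Psi$. In particular, supporting planes of $\phi$ and $C$ at $x$ are accurate to $\eta$ at $x+y$. Since $|\Delta|=2\max(\phi,C)-\phi-C$, we also get $|\Delta(x+y)|\le2s+2\eta\le4s$. As $\Psi-3C=\Delta+\Delta_+$, the point $x+y$ lies in

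$$E^+:=\{x\in\mathbb B:|V(x)|\le9s\},\qquad V:=\Theta-3C.$$

*Packing.* Let $Y\subset E$ be maximal subject to the ellipsoids $\{x+y:\|y\|_x\le1/16\}$, $x\in Y$, being disjoint. By maximality and comparability of the Hessians, each $x'\in E$ satisfies $\|x'-x\|_x\le3/16$ for some $x\in Y$. So $Y$ has the required property. The integral of $\sqrt{\det D^2F}$ over each ellipsoid is at least $1/K$, and hence

$$\#Y\le K\tau^{-n/2}\int_{E^+}\sqrt{\det D^2\Theta}\,dx.\tag{8}$$

*The integral.* Put $\rho:=|x-z|$ and

$$b(x):=\Theta(x)+\nabla\Theta(x)^T(z-x)-3C(z),\qquad\omega:=\frac{|b|+s}{\rho+s}.$$

Because $C$ is a cone, $V$ is convex on rays from $z$ and $b=V-\rho\,\partial_\rho V$. Thus $\omega\le|\partial_\rho V|+10s/(\rho+s)$ on $E^+$. On each ray, the variation of $V$ over $\{|V|\le9s\}$ is at most $36s$. The solid angle of $\mathbb B$ seen from $z$, multiplied by $\max_{\mathbb B}\rho^{n-1}$, is at most $K$. Polar coordinates therefore give

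$$\int_{E^+}\omega\,dx\le Ks\ln R.$$

The map $a=\nabla\Theta(x)$ is a diffeomorphism of $\mathbb R^n$, and $|a|\le K$ on $\mathbb B$. In this variable $b=a^Tz-\Theta^*(a)-3C(z)$, where $\Theta^*$ is the convex conjugate. This function is concave with gradient $z-x$, and $|b|\le KR$ on $E^+$. Hence

$$\int_{E^+}\frac{\det D^2\Theta}{\omega}\,dx\le\int_{|a|\le K,\ |b|\le KR}\frac{s+\sum_k|\partial b/\partial a^{(k)}|}{|b|+s}\,da\le K\ln R.$$

For the last step, integrate the $k$th term along lines in direction $k$, on which $b$ has at most two monotone branches. By the Cauchy–Schwarz inequality, the integral in (8) is at most $K\sqrt s\ln R$. □

## 4. RESULTS

### 4.1. A Fixed Number of Inputs

**Theorem 4.1** *Fix $n\ge1$, $\Xi$, $\Lambda>1$, $1\le q\le\infty$ and $0<c\le\infty$. Assume (A.1)–(A.3), and let $\alpha$ be given by (1).*

*(i) There is a constant $K$, not depending on $c$, $f\in\mathcal F_c$, $p\in\mathcal P_q$ or $N\ge2$, such that with probability at least $1-KN^{-2}$ every ML estimate satisfies*
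$$\operatorname{err}(\hat f)\le KN^{-\alpha}(\ln N)^5.$$

*(ii) Suppose also that (A.4) holds, $n\ge2$ and $q<\infty$. There is a constant $K$ such that, for all large $N$, one can find $f\in\mathcal F_c$ and $p\in\mathcal P_q$ for which, with probability at least $1/2$, every ML estimate satisfies*
$$\operatorname{err}(\hat f)\ge N^{-\alpha}/K.$$

By the Borel–Cantelli lemma, the bound in (i) holds for all large $N$ with probability one. It covers the boundary of $\Xi$ and every extension of the fitted values within $\mathcal F_c$. Taking $c=\infty$ removes the slope restriction in Theorem A.2 of Allon *et al.*

### 4.2. ML vs. Local Averaging

Suppose that the errors are normal with mean zero. Take an $r$-net of $\Xi$ and average $\ln y_i$ over the ball of radius $r$ about each of its points. By (3), this estimates $\ln f$ with uniform error of order $r+\{\ell/(Nr^n)\}^{1/2}$, using only the lower bound on $p$. The best $r$ gives the familiar rate $(\ln N/N)^{1/(n+2)}$ of Stone (1982). Thus, in the worst case, ML is slower by a power of $N$ whenever $n\ge2$ and $q<\infty$.

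Table I. Exponents of uniform rates, ignoring logarithms

| $n$ | Deduced from mean squared error | ML, $q=1$ | ML, $q=2$ | Local averaging |
|---|---|---|---|---|
| 2 | 1/6 | 2/9 | 5/21 | 1/4 |
| 3 | 4/35 | 2/13 | 5/28 | 1/5 |
| 4 | 1/12 | 1/9 | 5/36 | 1/6 |
| 6 | 1/24 | 2/39 | 5/66 | 1/8 |

### 4.3. Many Inputs

For finite $q$, the exponent $\alpha$ is of order $n^{-2}$. The constants in Theorem 4.1 depend on $n$, so the next result needs its own proof.

**Theorem 4.2** *Let $n$ depend on $N$, let $\Xi=[1,2]^n$ and $c=\infty$, and assume (A.1)–(A.4). Keep $h$, the error law, $\Lambda$ and $q<\infty$ fixed. For any measurable choice of ML estimates,*
$$\sup_{f\in\mathcal F,\ p\in\mathcal P_q}\Pr\{\operatorname{err}(\hat f)>\epsilon\}\to0\quad\text{for every }\epsilon>0$$
*if and only if $n^2/\ln N\to0$.*

Under normal errors, averaging $\ln y_i$ over cubes of side $1/k$, with $k=\lfloor N^{1/(2n)}\rfloor$, has error of order $1/k+(k^n\ell/N)^{1/2}$. This vanishes whenever $n/\ln N\to0$. In this sense ML accommodates only the square root of the number of inputs that averaging does.

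## 5. CONCLUSIONS

Under the assumptions of Section 2, ML estimation of a concave technology converges uniformly at a polynomial rate without any imposed bound on marginal products. For two or more inputs, its worst-case accuracy depends on how strongly firms can cluster, even when every region is well sampled. For densities bounded in $L^q$ with $q$ finite, we have identified both the exponent of the rate and the admissible growth in the number of inputs. The exact logarithmic factor remains open.

## APPENDIX A

Here we prove the upper bounds. We may take $N$ large. Put

$$k_i(d):=h(\varepsilon_i-d)-h(\varepsilon_i),\qquad\bar k(d):=\mathbb Ek_i(d),\qquad U:=\ln(\hat f/f).$$

A subscript $i$ on a function of $x$ denotes its value at $x_i$. By (A.1) and convexity, $\bar k(d)\ge d^2/K$ on bounded intervals.

**Lemma A.1** *Under (A.1) and (A.2), with probability at least $1-Ke^{-N/K}$ every ML estimate satisfies $\sup_\Xi|U|\le K$. The constant depends on $n$ and $\Xi$ only through the maximum of the right side of (3).*

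*Proof* By Bernstein's inequality, with the stated probability $\sum k_i(\pm1)\ge\kappa N/2$ and $\sum|k_i(\pm1)|\le KN$. By (3), $U$ oscillates by at most $K$. If $u:=\min_\Xi U\ge1$, convexity gives

$$0\ge\sum k_i(U_i)\ge\sum U_ik_i(1)\ge u\kappa N/2-KN.$$

So $u\le K$. The case $\max_\Xi U\le-1$ is symmetric. □

Rescale the outputs and $c$ so that $\max_\Xi f=1$. On the event of Lemma A.1, Lemma 2.1 supplies a constant $L$, independent of $c$ and $f$, for use in Section 3.1.

Let $\mathcal D$ consist of the functions $(\ln\phi-\ln C)_+$ and $-(\ln C-\ln\phi)_+$ on $\Xi$. Here $\phi$ and $C$ range over concave $L$-Lipschitz functions on $\mathbb R^n$ with values in $[1/B,B]$ on $\Xi$, and $C$ is a cone with apex in $\Xi$. For a suitable constant $B$, this class contains both terms in Lemma 3.1(b).

**Lemma A.2** *Let $1/N\le r,w\le1$ and $G:=r^{2-\nu}w^{-\mu}$. With probability at least $1-KN^{-2}$, every $r$-cube $Q$ and every $D\in\mathcal D$ satisfy*

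$$\sum_{x_i\in Q}\{\bar k(D_i)-k_i(D_i)\}\le\frac{W^2}{\ell}+K\ell^{2n+8}G,\qquad W^2:=\sum_{x_i\in Q,\ D_i\ne0}(rw+|D_i|)^2.$$

*Proof* Condition on the inputs, and note that $G\ge1$. Let $m$ be the least integer with $2^{-m}\le rw/(K_1\ell^2)$, where $K_1$ is large.

*Nets.* Fix $Q$ and $\delta=2^{-j}$, $0\le j\le m$. Move the origin to a point of $Q\cap\Xi$, divide lengths by $r$, and divide values by $Lr$. Apply Lemma 3.3 with $R=N^4$, $s=w,2w,4w,\dots$ up to $N^2$, and $\eta=\delta s/K$. In total this selects at most $K\ell^{n/2+2}w^{-(n-1)/2}\delta^{-n/2}$ points.

Return to the original units. Replace $\phi$ and $C$ by the minima of their supporting planes at the selected points, rounding the coefficients up to multiples of $N^{-5}$. Write $|D|=X_+$, where $X=\pm(\ln\phi-\ln C)$. At each point use the smallest applicable $s$. The resulting approximation $\tilde X$ satisfies

$$|\tilde X-X|\le\tfrac12\delta(rw+|X|)\quad\text{on }Q\cap\Xi.$$

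In particular $\tilde X\le\delta rw/2$ wherever $X\le0$. Give $(\tilde X-\delta rw/2)_+$ the sign of $D$ and call it $D^j$. Then

$$|D^j-D|\le2^{-j}(rw+|D|)\mathbf 1\{D\ne0\}\quad\text{on }Q\cap\Xi.$$

The functions $D^j$ are uniformly bounded. They range over a deterministic set of log-cardinality at most

$$H_j:=K\ell^{n/2+3}w^{-(n-1)/2}2^{jn/2}.$$

*Chaining.* Set $k_i$ to zero if its Lipschitz constant on the relevant bounded interval exceeds $K\ell$. By (A.2), with probability at least $1-N^{-2}$ no $k_i$ changes, and the means change by at most $1/N$. The centered truncated functions $Z_i(d):=\mathbb Ek_i(d)-k_i(d)$ are independent and $K\ell$-Lipschitz.

Put $D^{-1}=0$. Apply Hoeffding's inequality and a union bound over cubes, levels and pairs of net elements. With probability at least $1-N^{-2}$,

$$\sum_{x_i\in Q}\{Z_i(D_i^j)-Z_i(D_i^{j-1})\}\le K\ell\sqrt{H_j}\,2^{-j}W$$

for all $Q$, $D$ and $j$. Since $m\le K\ell$ and $2^{j(n/4-1)}\le2^{m(\nu/2-1)}$, the sum of these bounds is at most

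$$K\ell^{n/4+\nu+3/2}\sqrt G\,W\le W^2/(2\ell)+K\ell^{2n+8}G.$$

The remainder from $D-D^m$ is at most $K\ell2^{-m}W^2/(rw)\le W^2/(2\ell)$. □

*Proof of Theorem 4.1(i)* Set $r:=(\ell^{2n+9}/N)^\alpha$ and $w:=r^{n/(3q-1)}$, so that $w=1$ if $q=\infty$. Then

$$Nr^{n+2}=\ell^{2n+9}G,\qquad w^2(r^nw)^{1-1/q}=r^n.\tag{9}$$

By convexity, $\operatorname{vol}(B(x,r/2)\cap\Xi)\ge r^n/K$ for $x\in\Xi$. Chernoff bounds, applied to an $r/2$-net of $\Xi$ and to the $rw$-cubes, show that the following hold with probability at least $1-KN^{-2}$:

- every ball $B(x,r)$ with $x\in\Xi$ contains at least $Nr^n/K$ inputs;
- every $rw$-cube $Q'$ contains at most $2N\Pr(x_1\in Q')+K\ell$ inputs.

Work on this event and those of Lemmas A.1 and A.2. Let $J:=\lfloor T/(16Lr)\rfloor$; we may assume $J\ge2$. Take $g_j$ from Lemma 3.1, and put $E_j:=\sum_iv_j(x_i)^2$. Fix $j<J$.

Choose a point $x\in\Omega_j$ in each of the $n_j$ cubes that meet $\Omega_j$. By Lemma 3.1(c), $|v_{j+1}|\ge2Lr$ on $B(z+(x-z)/6,r)$. No point lies in more than $K$ of these balls. Therefore

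$$n_jNr^{n+2}\le KE_{j+1}.\tag{10}$$

By Lemma 3.2 and Hölder's inequality, $Z_j$ contains at most $Kn_j\{N(r^nw)^{1-1/q}+\ell w^{1-n}\}$ inputs. Since $\mu\ge n-3$, we have $r^2w^{3-n}\le G$. At all other inputs with $v_j\ne0$ we have $|v_{j+1}|\ge4Lrw$. So (9) and (10) yield

$$r^2w^2\,\#\{i:v_j(x_i)\ne0\}\le Kn_jNr^{n+2}+KE_{j+1}\le KE_{j+1}.\tag{11}$$

Let $D:=\ln(\hat f/g_j)$, so that $|D|$ and $|v_j|$ are comparable. By Lemma 3.1(a), $D$ and $U-D$ never have opposite signs. A convex function vanishing at zero is superadditive on each half-line. Hence

$$\sum k_i(D_i)\le\sum\{k_i(U_i)-k_i(U_i-D_i)\}=\mathcal L(\hat f)-\mathcal L(g_j)\le0.$$

Apply Lemma A.2 to the positive and negative parts of $D$ on each of the $n_j$ cubes. With (9)–(11) this gives

$$E_j\le K\sum\bar k(D_i)\le\frac K\ell(E_j+E_{j+1})+Kn_j\ell^{2n+8}G\le\frac K\ell(E_j+E_{j+1}).$$

For large $N$ it follows that $E_{j+1}\ge2E_j$. The inputs in $B(z,r)$ give $E_1\ge Nr^{n+2}/K\ge1$, while $E_J\le KN$. Hence $J\le K\ell$ and $T\le Kr\ell$. Finally, $\operatorname{err}(\hat f)\le KT$ and $(2n+9)\alpha\le(2n+9)/(n+2)<4$. □

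*Proof of sufficiency in Theorem 4.2* Here the constants do not depend on $n$. By (3), $U$ is $2$-Lipschitz in the maximum norm. By Lemma A.1, it is bounded with probability tending to one.

Divide $\Xi$ into $m^n\le\sqrt N$ equal cubes, where $m:=\lfloor N^{1/(2n)}\rfloor$. Then $U$ is within $3/m$ of one of at most $(Km)^{\sqrt N}$ bounded step functions. Truncate as in Lemma A.2 and apply Hoeffding's inequality to these functions. Since $\sum k_i(U_i)\le0$, with probability tending to one

$$\sum U_i^2\le K\ell^{3/2}N^{3/4}+K\ell N/m\le K\ell^2N^{1-1/(4n)}.$$

Fix $\epsilon>0$ and put $k:=\lceil4/\epsilon\rceil$. Divide $\Xi$ into cubes of side $1/k$. With probability tending to one, each contains at least $Nk^{-n}/(2\Lambda)$ inputs. If $\operatorname{err}(\hat f)>\epsilon$, then $|U|\ge\epsilon/2$ on one of them, so $\epsilon^2k^{-n}\le K\ell^2e^{-\ell/(4n)}$. This fails for large $N$ when $n^2/\ell\to0$. All bounds are uniform in $f$ and $p$. □

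## APPENDIX B

Here we prove the lower bounds. Assumptions (A.1), (A.2) and (A.4) imply that $\mathbb Eh'(\varepsilon)=0$, and that

$$\zeta_i:=\sup_{|s|\le1}\{|h'(\varepsilon_i+s)|+h''(\varepsilon_i+s)\}$$

is square integrable.

Fix an interior point $z$ of $\Xi$ and a plane $A(x)=a_0+a^Tx$ with $a_0>0$, $a>0$ and $|a|<c$. Choose $\beta>0$ so small that the following holds: every plane with slope within $\beta$ of $a$ and value at least $A(z)-\beta$ at $z$ belongs to $\mathcal A_c$ and has intercept at least $a_0/2$. For $r\le1$ with $B(z,9r)\subset\Xi$, define

$$f(x):=A(x)-\beta(|x-z|-4r)_+.\tag{12}$$

Then $f\in\mathcal F_c$. Its kink allows a nearby function to be modified locally.

**Lemma B.1** *Let $\phi\in\mathcal F_c$ satisfy $|\phi-f|\le\beta r/8$ on $\Xi$. Let $R$ be convex and $(\beta/4)$-Lipschitz on $\mathbb R^n$, with $|R(z)|\le\beta r/4$. There is $\phi^*\in\mathcal F_c$ that equals $\phi-R$ on $B(z,r)$, equals $\phi$ on $\Xi\setminus B(z,8r)$, and satisfies $|\phi^*-f|\le Kr$ on $\Xi$.*

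*Proof* Let $\phi_0$ and $\phi_1$ be the infima of the supporting planes of $\phi$ at points of $B(z,r)$ and of $\Xi\setminus B(z,8r)$, respectively. Put $\phi^*:=\min(\phi_0-R,\phi_1)$.

Since $|\phi-A|\le\beta r/8$ on $B(z,4r)$, the planes defining $\phi_0$ have slopes within $\beta/12$ of $a$. Writing $\rho=|x-z|$, we obtain

$$|\phi_0-R-A|\le\beta(3\rho+4r)/8.\tag{13}$$

The choice of $\beta$ gives $\phi^*\in\mathcal F_c$. For $\rho>8r$,

$$\phi-A\le-\beta(8\rho-33r)/8\le-\beta(3\rho+4r)/8,$$

so $\phi^*=\phi$ there.

Now let $x\in B(z,r)$, and let $A'$ support $\phi$ at $y\in\Xi$ with $d:=|y-z|>8r$. With $t:=3r/d$, the point $(1-t)x+ty$ lies in $B(z,4r)$, where $A'-A\ge-\beta r/8$. Hence

$$(1-t)(A'-A)(x)\ge-\beta r/8+t\{\beta(d-4r)-\beta r/8\}\ge5\beta r/4.$$

Together with (13), this gives $\phi^*=\phi-R$ on $B(z,r)$. The last claim follows from (13) and $\phi_1\ge\phi$. □

Let $\mathcal U$ be the class of restrictions to $B(z,8r)$ of functions $\ln(\phi/f)$, with $\phi$ concave and $|\phi-f|\le Kr$ on $B(z,9r)$. For small $r$ its members are $K$-Lipschitz and bounded by $Kr$. Bronshtein (1976) showed that uniformly bounded, uniformly Lipschitz concave functions on a ball have sup-norm entropy at most $K\eta^{-n/2}$ at radius $\eta$. By rescaling, the same bound holds for $\mathcal U$ at radius $r\eta$.

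Let $\Gamma_i(u)$ be iid random functions determined by the $i$th draw. Suppose that they vanish when $u=0$ or $x_i\notin B(z,8r)$, and are $b_i$-Lipschitz on $[-1,1]$. If $N\,\mathbb E(b_1+b_1^2)\le KM'$ with $1\le M'\le N$, then

$$\mathbb E\sup_{U\in\mathcal U}\Big|\sum_i\{\Gamma_i(U_i)-\mathbb E\Gamma_i(U_i)\}\Big|\le Kr\ell\,(M')^{1-1/\nu}.\tag{14}$$

Indeed, symmetrization and Dudley's entropy bound (see van der Vaart and Wellner, 1996) bound the left side by $Kr\{\eta M'+\sqrt{M'}\int_\eta^Kt^{-n/4}dt\}$. Take $\eta=(M')^{-1/\nu}$.

*Proof of Theorem 4.1(ii)* We choose a small constant $\lambda$ and a large constant $K_2$ below. The constants $K$, and those implicit in $\asymp$, do not depend on them once $N$ is large enough. Define $r,w,\gamma,M$ and $G$ by

$$w=K_2r^{n/(3q-1)},\quad Nr^{n+\nu}w^\mu=\lambda,\quad\gamma=r^n/w^2,\quad M=N\gamma,\quad G=Mr^2w^2=Nr^{n+2}.$$

Then $r$ is a constant multiple of $N^{-\alpha}$, and $w$ tends to zero polynomially. Since $n\ge2$,

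$$M=\lambda w^{-(n-1)/2}(rw)^{-\nu},\qquad\ell M^{-1/\nu}=o(rw),\qquad\ell(Nr^n)^{-1/\nu}=o(r).\tag{15}$$

The technology is (12).

*The inputs.* Write $(x-z)/r=\xi=(\xi',\xi^{(n)})$ and $s(\xi):=\xi^{(n)}+|\xi'|^2$. For an even integer $m\ge2$ put $\sigma:=\sqrt w/m$. A *cell* is defined by two conditions:

- $\xi'$ lies in a cube of side $\sigma/2$ centered at a point of $\sigma\mathbb Z^{n-1}$ of norm at most $1/3$;
- $s(\xi)\in[(l-\frac12)w/m,\ lw/m]$ for a given $l\in\{1,\dots,m\}$.

The cells have equal volume and lie in $B(z,r)$. Their number is $S\asymp w^{-(n-1)/2}m^n$, and their union has volume $\asymp r^nw$.

If $n\le4$, take $m=2$. If $n\ge5$, take the largest even $m$ with $S\le M$; then $S\asymp M$ and $m^2\asymp\lambda^{2/n}/(rw)$. In both cases $S\le M$, $S\to\infty$, and (15) gives

$$r\sigma^2\sqrt{MS}\asymp\lambda^{-1/\nu}G.\tag{16}$$

With probability $\gamma$ an input is a *cluster input*, uniform on the union of the cells. Otherwise it is a *background input*, uniform on $\Xi$. We have $\gamma\le K_2^{-2}$ and

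$$\|p\|_q\le1+K\gamma(r^nw)^{1/q-1}=1+KK_2^{1/q-3}.$$

So $p\in\mathcal P_q$ for large $K_2$.

*The perturbation.* Put $\omega:=s+s^2/w-\bar\omega$, where the constant $\bar\omega$ makes $\omega$ have mean zero under the cluster law. Under that law $s$ and $\xi'$ are independent, so $\omega$ also has mean zero given $\xi'$. On the cells, $|\omega|\le2w$.

If $\xi_0$ is in a cell, the tangent plane $t_{\xi_0}$ of $\omega$ at $\xi_0$ has slope at most $5$, and

$$\omega(\xi)-t_{\xi_0}(\xi)=\frac{\{s(\xi)-s(\xi_0)\}^2}{w}+\Big(1+\frac{2s(\xi_0)}w\Big)|\xi'-\xi_0'|^2.$$

This is nonnegative, and is at least $\sigma^2/4$ if $\xi$ lies in another cell. Given a sign $e=\pm1$ for each cell, define

$$R(x):=\frac{\beta r}{24}\sup_{\xi_0}\{t_{\xi_0}(\xi)+e(\xi_0)\sigma^2/8\},$$

where $\xi_0$ ranges over the cells. This function satisfies the conditions of Lemma B.1. On the cells it equals $(\beta r/24)(\omega+e\sigma^2/8)$.

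Pair the cells at levels $2l-1$ and $2l$ above each cube. For a pair $P$, let $\chi_P$ equal $1$ on one cell, $-1$ on the other, and $0$ elsewhere. Write $\sum'$ for a sum over cluster inputs, and put

$$\psi_i(u):=\frac{\exp(-u)\,h'(\varepsilon_i-u)}{f(x_i)},\qquad Y_P:=\sum{}'\chi_P(x_i)\psi_i(0).$$

Choose $e:=-\sum_P\operatorname{sgn}(Y_P)\chi_P$, with $\operatorname{sgn}0=1$.

*The criterion.* Let $\phi\in\mathcal F_c$ be any function with $|\phi-f|\le\beta r/8$ on $\Xi$. Put $U=\ln(\phi/f)$ and take $\phi^*$ from Lemma B.1. Taylor expansion at the cluster inputs gives

$$\mathcal L(\phi^*)-\mathcal L(\phi)\le\frac{\beta r}{24}\Big\{I_1+\frac{\sigma^2}8\Big(I_2-\sum_P|Y_P|\Big)\Big\}+I_3+I_4,\tag{17}$$

where

$$I_1:=\sup_{\mathcal U}\Big|\sum{}'\omega_i\psi_i(U_i)\Big|,\qquad I_2:=\sum_P\sup_{\mathcal U}\Big|\sum{}'\chi_P(x_i)\{\psi_i(U_i)-\psi_i(0)\}\Big|,$$

$$I_3:=Kr^2w^2\sum{}'\zeta_i,\qquad I_4:=2\sup_{\mathcal U}\Big|\sum{}''k_i(U_i)\Big|.$$

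The last sum runs over background inputs in $B(z,8r)$.

Clearly $\mathbb EI_3\le KG$. Since $0\le\bar k(u)\le Ku^2$ for $|u|\le1$, (14) with $M'=Nr^n$ and (15) give $\mathbb EI_4\le KG$.

For fixed $U$, the conditional mean of $\psi_i(U_i)$ given $x_i$ is $K$-Lipschitz in $x_i$. Given $\xi'$, a cluster input lies on a segment of length $rw$, and both $\omega$ and $\chi_P$ have conditional mean zero. Thus the sum in $I_1$ has mean at most $KMrw^2$ in absolute value. The corresponding bound for each inner sum in $I_2$ is $K(M/S)rw$. By (14) and (15),

$$\mathbb EI_1\le KMrw^2+Kw\sqrt M+Kwr\ell M^{1-1/\nu}\le KMrw^2,$$

$$\mathbb EI_2\le KMrw+KSr\ell(M/S)^{1-1/\nu}=KMrw+o(\sqrt{MS}).$$

The last step uses $r\ell\to0$ and the fact that either $\nu=2$ or $M/S\le K$.

Finally, $\mathbb EY_P^2\asymp M/S$ and $\mathbb EY_P^4\le K(M/S)^2$. Hölder's inequality gives $\mathbb E\sum_P|Y_P|\ge\sqrt{MS}/K$. Replacing one draw changes $\sum_P|Y_P|$ by at most the absolute contributions of the old and new draws. The Efron–Stein inequality therefore bounds its variance by $KM=o(MS)$.

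Combine these bounds with (16), (17) and the inequalities of Markov and Chebyshev. With probability at least $1/2$, simultaneously for all such $\phi$,

$$\mathcal L(\phi^*)-\mathcal L(\phi)\le(K-\lambda^{-1/\nu}/K)\,G.$$

This is negative for small $\lambda$. On that event every ML estimate has $\max_\Xi|\hat f-f|>\beta r/8$, and hence $\operatorname{err}(\hat f)\ge r/K$. □

*Proof of necessity in Theorem 4.2* Pass to a subsequence along which $\ell\le Bn^2$ for a constant $B$, so that $n\to\infty$. We may assume that $\ell/n$ is bounded or tends to infinity. A bar denotes the average of the coordinates. For $t>0$,

$$\operatorname{vol}\{x\in\Xi:\bar x\le1+t\}\le(nt)^n/n!\le(et)^n.\tag{18}$$

If $\ell/n$ is bounded, fix $t$ with $N(et)^n\to0$ and take uniform inputs. The technologies $1$ and $\min\{1,\bar x/(1+t)\}$ then generate the same data with probability tending to one. Their logarithms differ by $\ln(1+t)$ at $\mathbf 1=(1,\dots,1)$. So no estimator is consistent for both.

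Now suppose that $\ell/n\to\infty$, and let $f=1$ on $\Xi$. Put $w:=e^{-5Bn}$, and fix $r\le1/2$ with $13r^{1/q}<e^{-10B}$. Write $x=\mathbf 1+r\xi$ and

$$s(\xi):=\frac1n\sum_k(3-\xi^{(k)})^2.$$

On $[1,2]^n$ the function $s$ takes values in $[1,4]$. Hence some shell $\{\xi\in[1,2]^n:s_0\le s\le s_0+w\}$ has volume at least $w/4$. Draw a cluster input uniformly from this shell with probability

$$\gamma:=(1-1/\Lambda)(r^nw/4)^{1-1/q},$$

and otherwise draw a background input uniformly from $\Xi$. Then $p\in\mathcal P_q$, $N\gamma\to\infty$, and $(13r)^n=o(\gamma w)$.

Choose $\delta\in(0,1)$ with $\Pr\{h'(\varepsilon+\delta)\le-\delta\}>0$. Let $I$ index the cluster inputs whose errors satisfy this inequality. With probability tending to one, the following three statements hold.

1. $\#I\ge N\gamma/K$.
2. Distinct cluster inputs satisfy $|\xi_i-\xi_k|^2>3nw$. The failure probability is at most $N^2(4/w)(12nw)^{n/2}\to0$.
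3. The sum of $\zeta_i$ over background inputs with $\bar\xi_i\le9/2$ is $o(N\gamma w)$. By (18), its mean is at most $KN(13r)^n$.

For $i\in I$, put $\lambda_i(x):=w+\nabla s(\xi_i)^T(\xi-\xi_i)$. This plane has negative slopes and equals $w$ at $x_i$. At any other cluster input $x_k$, it equals

$$w+s(\xi_k)-s(\xi_i)-|\xi_k-\xi_i|^2/n<0.$$

On $\Xi$ it is at most $9-2\bar\xi$.

Suppose that an ML estimate has $\operatorname{err}(\hat f)\le\min(\delta/2,r/8)$. A supporting plane $\hat A_i$ at a cluster input then has a positive intercept. Otherwise $\hat f(x_i/(1+r))\le\hat f(x_i)/(1+r)$, which contradicts the error bound because $x_i/(1+r)\in\Xi$. Hence, for small $t>0$,

$$\phi_t:=\min\Big\{\hat f,\ \min_{i\in I}(\hat A_i-t\lambda_i)\Big\}\in\mathcal F.$$

The difference $\hat f-\phi_t$ equals $tw$ at the inputs indexed by $I$ and vanishes at the other cluster inputs. At background inputs it lies in $[0,9t]$ and vanishes unless $\bar\xi\le9/2$. By convexity of $h$, for small $t$,

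$$\mathcal L(\phi_t)-\mathcal L(\hat f)\le t\{-\delta w\,\#I/2+o(N\gamma w)\}<0.$$

This is a contradiction. So, with probability tending to one along the subsequence, every ML estimate has error greater than $\min(\delta/2,r/8)$. □
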